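# A faster dynamic program and two lower bounds for the collapsing knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the collapsing knapsack problem the capacity depends on the number of packed items. The dynamic program of Pferschy, Pisinger and Woeginger solves it in time $O(n^2B)$, where $B$ is the largest capacity. We give a Monte Carlo algorithm with running time $O(n^{3/2}B\log^3 C)$, where $C$ is the total value of the items. It applies to positive integer weights and values and to every capacity function, monotone or not. Pure (max,+) recursions cannot achieve this: on certain instances with $B=\Theta(n^2)$ they need $n^{2-o(1)}B$ operations, even if randomized with one-sided error. Finally, under the Strong Exponential Time Hypothesis, the problem cannot be solved in time $n^{1+o(1)}+O(W^{4-\varepsilon})$, where $W$ is the largest weight. In this parameter it is therefore harder than the standard knapsack problem.

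*Keywords:* Collapsing knapsack problem; Dynamic programming; Randomized algorithms; Lower bounds

## 1. Introduction

In the 0–1 knapsack problem the capacity is a fixed number. The *collapsing knapsack problem* lets it vary with the number of packed items:

$$\text{(CKP)}\qquad \max\Big\{\sum_{i=1}^n c_ix_i \;\Big|\; \sum_{i=1}^n a_ix_i\le b\Big(\sum_{i=1}^n x_i\Big),\ x\in\{0,1\}^n\Big\}.$$

The values $c_i$ and weights $a_i$ are positive integers, the capacities $b(k)$ are nonnegative integers, and the empty set is feasible. The name refers to nonincreasing $b$. A nondecreasing $b$ gives the *expanding* knapsack problem.

We write $a(S)$ and $c(S)$ for the weight and value of a set $S$, and put $B=\max_k b(k)$ and $C=\sum_i c_i$. By $K\le n$ we denote any known upper bound on the number of items in some optimal solution. The notation $\tilde O$ hides polylogarithmic factors.

The problem goes back to Posner and Guignard [13], who were motivated by satellite communication. Fayard and Plateau [7] improved their enumeration algorithm. Pferschy, Pisinger and Woeginger [12] gave two pseudo-polynomial methods. One is a reduction to a standard knapsack problem with much larger coefficients. The other is a dynamic program over all pairs of a cardinality and a weight, which takes time $O(nKB)$. Later work decreased the coefficients of the reduction [10] and improved the practical solution times [6].

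Thus the varying capacity costs a factor $K$ over Bellman's $O(nB)$ algorithm. General knapsack techniques do better in special cases. Items of equal weight can be processed together [2]. If all weights are small, each cardinality can be solved separately by a recent integer programming algorithm [5], or the items can be processed in uniformly random order [4, 9]. But for $n$ distinct weights, some of them comparable to $B\ge n^2$, we know of no polynomial improvement on $O(n^2B)$.

In Section 2 we replace the factor $K$ by $\sqrt K\log^3C$, for arbitrary $b$, using a randomized algorithm with error probability at most $1/C$. We keep the recursion of [12], take the idea of a random order from [4, 9], and add two fathoming tests. The new ingredient is an order biased by the item values. In this order, the *number* of items that a solution has already packed predicts the *value* that it has still to collect.

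Section 3 shows that this gain is out of reach for pure dynamic programming, which applies a pattern of maxima and sums chosen without looking at the values. On certain instances with nonincreasing $b$ and $B=\Theta(n^2)$, such algorithms need $n^{2-o(1)}B$ operations.

Section 4 concerns the reduction approach. For polynomially bounded input numbers, Zhou [14] solves the standard problem in time $\tilde O(n+W^{1.834+\varepsilon})$, where $W$ is either the largest weight or the largest value. Under the Strong Exponential Time Hypothesis (SETH), we show that CKP has no such bound with an exponent below 4 for weights, and none with any exponent for values.

## 2. A faster dynamic programming approach to CKP

In this section $b$ is arbitrary. We may assume $a_1\le\dots\le a_n\le B$ and $1\le K\le\min\{n,B\}$. We describe a procedure that looks for a feasible solution of value at least a given $Z\ge1$.

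Let $q_0$ be the least power of two with $q_0^2\ge K$. The procedure makes one *run* for every power of two $q\le q_0$. Note that $q\le 2B$. In the run for $q$, put

$$u=8B/q,\qquad L=\begin{cases}\{i\mid a_i\le B/q^2\}&\text{if }q<q_0,\\ \emptyset&\text{if }q=q_0.\end{cases}$$

Items with $a_i>u$ are *large*, and the others are *small*. A small item has *size* $s_i=1/q+a_i/u\le2$.

Sort the small items outside $L$ by nonincreasing $c_i/s_i$. Let $R'$ be the shortest initial segment of total size at least $2q$, or the whole list if there is no such segment. The *reference set* is $R=L\cup R'$.

The large items are processed first. Every small item $i$ independently receives a random time $T_i$ with

$$\Pr[T_i>\tau]=\frac1{1+\tau c_i}\qquad(\tau\ge0),$$

and the small items are processed by increasing time. The run is abandoned if some $T_i$ exceeds $10n$, which has probability less than $0.1$.

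Let $P$ be the set of items processed up to time $\tau$. For a set $S$ of small items define

$$M_S(\tau)=|S\cap P|-\tau\,c(S\setminus P).$$

The distribution of the times is chosen so that $M_S(\tau)$ has mean zero for every $S$.

The *state* of a set $Y\subseteq P$ is the tuple $(e(Y),a(Y),c(Y),h(Y))$, where

$$e(Y)=|Y|-|L\cap P|,\qquad h(Y)=c\big((R\cap P)\setminus Y\big).$$

It is *admissible* if $|e(Y)|\le q^2$ and $a(Y)\le B$.

We maintain a list of states, starting with that of the empty set. Processing an item replaces every state by two, according to whether the item is packed. Inadmissible states are dropped. Among states with the same first two entries, only the lexicographically largest is kept.

If $q\ge600$, two more tests are applied after each small item $i$, with $\tau=T_i$. Let the *level* of $Y$ be the least integer $\ell\ge0$ with $\tau h(Y)\le2^\ell q^2$. Its *row* is $\lfloor e(Y)/q\rfloor$, and its *diagonal* is $\lfloor e(Y)/q\rfloor-\lfloor a(Y)/u\rfloor$.

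*Test 1.* Fathom a state of level $\ell$ unless

$$|Y|-\tau\big(Z-c(Y)\big)-M_R(\tau)\ge-150\,q\,2^\ell. \tag{1}$$

*Test 2.* Among the states that pass Test 1, fathom each state for which there is another with the same level, the same diagonal, and a row smaller by at least 7000.

At the end we look in the list for a feasible state of value at least $Z$. Every listed state belongs to an actual set, which can be found by backtracking.

For the analysis, suppose that $Z$ is at most the optimal value, and let $k\le K$ be the cardinality of an optimal solution. We consider the run for the largest $q\le q_0$ with

$$a_k\le4B/q^2. \tag{2}$$

Among all sets of $k$ items with value at least $Z$, choose $X$ of minimum weight. Break ties by largest value, and then by largest $V=c(R\setminus X)$. The set $X$ is feasible and does not depend on the random times. Let $X_s$ be the set of its small items.

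**Lemma 1.** *The set $X\cap P$ is always admissible, and $c(X_s\setminus R)\le V$. If $q\ge600$, every admissible $Y$ satisfies $s((R\cap P)\setminus Y)\le5q$.*

**Proof.** If $q=q_0$, then $L=\emptyset$ and $|X|\le q^2$. If $q<q_0$, a set of weight at most $B$ has at most $q^2$ items outside $L$. In this case the maximality of $q$ gives $a_k>B/q^2$, so $|L|<k$. In both cases $|L\setminus X|\le|X\setminus L|\le q^2$, which proves the first claim.

Next, $s(X_s\setminus L)\le q+B/u\le2q$. If $X_s\setminus R$ is nonempty, then $s(R')\ge2q$, and therefore $s(X_s\setminus R)\le s(R'\setminus X)$. The ratios $c_i/s_i$ in the second set are at least those in the first. Hence $c(X_s\setminus R)\le c(R'\setminus X)\le V$.

Finally, an admissible $Y$ omits $|Y\setminus L|-e(Y)\le2q^2$ items of $L\cap P$, each of size at most $9/(8q)$. Together with $s(R')\le2q+2$, this gives the last claim. □

**Lemma 2.** *Let $S$ be a fixed set of small items with $c(S)\le V$. With probability at least $31/36$,*

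$$|M_S(\tau)|\le6q\max\{1,\tau V/q^2\}\qquad\text{for all }\tau\ge0.$$

**Proof.** We may assume $V>0$. Item $i$ contributes $1-(1+\tau c_i)\mathbf 1[T_i>\tau]$ to $M_S(\tau)$. For $\tau'\ge\tau$ we have

$$\Pr[T_i>\tau'\mid T_i>\tau]=\frac{1+\tau c_i}{1+\tau'c_i}.$$

So this contribution is a right-continuous martingale, with mean zero and variance $\tau c_i$. By independence, $M_S$ is a martingale with variance at most $\tau V$.

Put $\tau_j=2^jq^2/V$. By Doob's maximal inequality, the bound fails on $[0,\tau_0]$ with probability at most $1/36$. For $j\ge1$ it fails on $(\tau_{j-1},\tau_j]$ with probability at most $2^jq^2/(6q2^{j-1})^2=2^{2-j}/36$. These probabilities sum to $5/36$. □

**Lemma 3.** *With probability at least $0.6$, the state of $X$ is in the final list.*

**Proof.** With probability at least $1-10/36-0.1>0.6$, the run is not abandoned and the bound of Lemma 2 holds for both $X_s\setminus R$ and $R\setminus X$. We show that the state of $X\cap P$ is then never lost.

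It is admissible by Lemma 1. If it were displaced by a lexicographically larger state, belonging to a set $Y$, then $Y\cup(X\setminus P)$ would contradict the tie-breaking in the choice of $X$. It remains to consider the two tests, so let $q\ge600$.

Let $\ell$ be the level of $X\cap P$, and put $x=\max\{1,\tau V/q^2\}$. Every small item has size at least $1/q$, so Lemma 1 gives $|(R\setminus X)\cap P|\le5q^2$. Hence

$$\tau V-\tau h(X\cap P)=|(R\setminus X)\cap P|-M_{R\setminus X}(\tau)\le5q^2+q^2x/2.$$

This implies $x\le12\cdot2^\ell$. Since $M_{X_s}-M_R=M_{X_s\setminus R}-M_{R\setminus X}$, we obtain

$$|M_{X_s}(\tau)-M_R(\tau)|\le12qx\le150\,q\,2^\ell. \tag{3}$$

For $Y=X\cap P$, the left-hand side of (1) equals

$$|X\setminus X_s|+\tau\big(c(X)-Z\big)+M_{X_s}(\tau)-M_R(\tau).$$

The first two terms are nonnegative, so $X\cap P$ passes Test 1.

Suppose that Test 2 fathoms it because of a set $Y$ whose row is smaller by $d\ge7000$. As both states lie on the same diagonal,

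$$(d-1)q<|X\cap P|-|Y|<(d+1)q,\qquad a(X\cap P)-a(Y)>(d-1)u. \tag{4}$$

Sort $(R\cap P)\setminus Y$ by nonincreasing $c_i/s_i$. Let $E$ be the shortest initial segment of size at least 3000, or the whole set if there is none. Then $|E|\le3002q$ and $a(E)\le3002u$. Moreover, Lemma 1 gives $c(E)\ge600\,h(Y)/q$.

Consider the disjoint union $X'=Y\cup E\cup(X\setminus P)$. Since $X$ has fewer than $q$ large items,

$$\tau c(X\setminus P)\ge|X\cap P|-q-M_{X_s}(\tau).$$

Combining this with (1) for $Y$, (3) and (4) yields

$$\tau\big(c(X')-Z\big)\ge(d-2)q-300\,q\,2^\ell+\tau c(E).$$

For $\ell=0$ the right-hand side is positive. For $\ell\ge1$ we have $\tau h(Y)>2^{\ell-1}q^2$, so $\tau c(E)\ge300\,q\,2^\ell$, and it is positive again. Thus $c(X')\ge Z$.

By (4), $0<k-|X'|<(d+1)q$. Fill $X'$ up to cardinality $k$ with unused items from $\{1,\dots,k\}$. By (2), this adds weight at most $(d+1)u/2$. The resulting set has $k$ items and value at least $Z$. It is lighter than $X$, because $d-1>(d+1)/2+3002$. This contradicts the choice of $X$. □

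As in [12], we count arithmetic operations on numbers of the order of the input word length.

**Theorem 4.** *For positive integer weights and values and an arbitrary capacity function, a randomized algorithm solves CKP in time $O(n\sqrt K\,B\log^3C)$. Its answer is always feasible, and it is optimal with probability at least $1-1/C$.*

**Proof.** While the large items are processed, every listed set has fewer than $q$ items, so there are $O(qB)$ states. If $q<600$, there are $O(B)$ states throughout.

Otherwise there are $O(q)$ diagonals, and $O(\log C)$ levels because $\tau\le10n\le10C$. Test 2 leaves at most 7000 rows for each level and diagonal. A row and a diagonal together admit at most $q(u+1)\le10B$ pairs $(e,a)$. Hence the list has length $O(qB\log C)$.

If the list is kept sorted, an item is processed by one merge and a constant number of scans. Summing over $q$, the procedure takes time $O(n\sqrt K B\log C)$.

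Real random numbers are not needed. The times are compared only with each other and with fractions whose numerators and denominators are polynomially bounded in $C$. There are polynomially many such fractions, and each $T_i$ has density at most $C$. Write $T_i=(1/U_i-1)/c_i$ with $U_i$ uniform in $(0,1)$, and truncate $U_i$ to $O(\log C)$ bits. With probability at least $0.9$ this changes no comparison in a given run.

By Lemma 3, the procedure therefore succeeds with probability at least $1/2$ whenever $Z$ is at most the optimum. Binary search on $Z$, with $O(\log C)$ repetitions for each threshold, completes the proof. □

## 3. A lower bound for pure dynamic programming

A *(max,+)-circuit* has inputs $c_1,\dots,c_n$ and 0, and each gate computes the maximum or the sum of two arguments. This is the usual model of pure dynamic programming [11].

For fixed weights and capacities, a *pure algorithm* is a probability distribution on such circuits with two properties. No circuit ever exceeds the optimal value, and for every value vector the output is optimal with probability at least $1/2$. Its *size* is the largest number of gates used. The basic recursion of [12] is a pure algorithm of size $O(n^2B)$.

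We construct a nonincreasing capacity function that is irregular at every scale. Fix an integer $H\ge3$, on which all hidden constants may depend. Let $w$ be a large integer, $m=w^H$ and $\delta=w^{-2}$. An *$h$-interval* is an interval $[xw^h,(x+1)w^h)$ with integer $x$.

**Lemma 5.** *There is a set $A_0\subseteq\{0,\dots,m-1\}$ of size $\Omega(m)$ with the following property. Let $0\le h<H$, and let $I,J\subseteq[-3m,3m]$ be sets of integers such that every element of $I+J$ is within distance $w^h$ of $A_0$. Then $I$ or $J$ meets only $O(\log^3m)$ $h$-intervals.*

**Proof.** For each $0\le h<H$, delete every $h$-interval independently with probability $1/2$. Let $A_0$ consist of the surviving integers in $[0,m)$. Its expected size is $2^{-H}m$, so it has size $\Omega(m)$ with probability $\Omega(1)$.

Put $r=\lceil20\ln(7m)\rceil$. If both $I$ and $J$ meet at least $12r^3$ $h$-intervals, each contains $3r^3$ points at mutual distance at least $3w^h$. Take $r$ of these points from $I$. Then take $r$ from $J$ greedily, so that all $r^2$ sums have mutual distance at least $3w^h$. This is possible because each chosen point of $J$ excludes at most $2r^2$ points.

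For each sum, one of the three $h$-intervals around it must be undeleted, and these triples are disjoint. A union bound shows that such a configuration exists with probability at most $H(7m)^{2r}(7/8)^{r^2}=o(1)$. □

The second ingredient is a sum of sawtooth functions, as in Takagi's nowhere differentiable function:

$$\varphi(x)=\delta\sum_{g=1}^H4^{-g}\operatorname{dist}(x,2w^g\mathbb Z).$$

**Lemma 6.** *For every affine function $f$ and every $\sigma\ge1$, only $O(\sigma w^4)$ integers $k\in[0,m]$ satisfy $|\varphi(k)-f(k)|\le\sigma$.*

**Proof.** Consider an $h$-interval with $1\le h\le H$. On it, the terms with $g\ge h$ form an affine function whose slope has absolute value between $\frac23\delta4^{-h}$ and $\frac43\delta4^{-h}$. The other terms total at most $\delta w^{h-1}$.

For all $h$ but at most one, every such slope differs from that of $f$ by $\Omega(\delta)$. The integers in question then lie in a subinterval of length $O(\sigma/\delta+w^{h-1})$. If $w^{h-1}\ge\sigma/\delta$, they meet $O(1)$ of the $(h-1)$-intervals. For the exceptional $h$ they meet at most $w$.

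We may assume $\sigma/\delta\le m$. Descending from $H$ to the least $h$ with $w^h\ge\sigma/\delta$ leaves $O(w)$ intervals, each of length at most $w\sigma/\delta$. □

The instance has $m$ *small* items, with weights $m+1,\dots,2m$. It also has one *large* item for each weight in $[7m^2,12m^2]$ that is a multiple of $m$. Thus $n=6m+1$.

Put $\psi(k)=\lfloor m\varphi(k)\rfloor/m$. This function is $\delta$-Lipschitz on the integers. Let $A=(k_0+A_0)\cap[0,m]$ and $B_0=10m^2+r_0$, with integers $|k_0|\le m$ and $0\le r_0<m$ to be chosen below. For $k\ge0$, let $k^+$ be the least element of $A$ that is at least $k$, and set

$$b(k+1)=B_0+m\big(\psi(k^+)-k^+\big).$$

If $k^+$ does not exist, set $b(k+1)=0$. Then $b$ is nonincreasing, $B=\Theta(m^2)$, and no two large items fit together.

A set is *tight* if it has one large item, $k\in A$ small items, and weight exactly $b(k+1)$. A set $X$ of small items extends to a tight set precisely when $|X|\in A$ and $a(X)\equiv b(|X|+1)\pmod m$. The extension is unique.

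Choose $\theta$ uniformly in $[1/8,1/4]^2$. Given $\theta$, put each small item $i$ into $X$ independently with probability $\theta\cdot v_i\in[1/4,3/4]$, where $v_i=(1,a_i/m)$. For a family $\mathcal S$ of tight sets, let $\pi(\mathcal S)$ be the probability that $X$ extends to a member of $\mathcal S$. By averaging, we fix first $k_0$ and then $r_0$ so that the family of all tight sets has measure $\Omega(1/m)$.

We use a theorem of Halász [8]: among the subsets of $s$ distinct integers, $O(2^s/s^2)$ have a prescribed cardinality and a prescribed sum. The resulting probability bound $O(s^{-2})$ also holds for independent inclusion probabilities in $[1/4,3/4]$. Indeed, each choice can be generated so that with probability $1/2$ it is made by a fair coin. Except with probability $e^{-\Omega(s)}$ there are at least $s/4$ fair coins, and we condition on the other choices.

**Lemma 7.** *Partition the items into three parts, so that the first and third contain at least $m/8$ small items each and the second contains $\beta\ge1$. Let $\mathcal S$ be a family of tight sets such that the first, second and third parts of any three members always form a feasible set. Then $\pi(\mathcal S)=\tilde O(w^4/(\beta m^4))$.*

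**Proof.** All members have their large item in the same part, since otherwise two large items could be combined. By symmetry, assume that this is not the first part.

Within each part, the weight of a member is determined by its number of small items in that part. Otherwise, exchanging this part between two members would overload one of them. Write $t(i)$ for the weight of a first part with $i$ small items.

Fix the number $r$ of small items in the second part. Let $\Pi$ be the set of pairs $(i,j)$ that then occur as numbers of small items in the first and third parts. A feasible set with one large and $k$ small items has weight at most

$$B_0+m\big(\psi(k)-k-\tfrac12(k^+-k)\big).$$

For $(i,j),(i',j')\in\Pi$, apply this bound to the two sets obtained by exchanging third parts. Their weights have the same sum as those of the two tight sets. Since $\psi$ is $\delta$-Lipschitz, we get

$$\operatorname{dist}(i+j'+r,A)\le4\delta\min\{|i-i'|,|j-j'|\}. \tag{5}$$

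Consider a subset of $\Pi$, and let $\rho$ be the smaller of the diameters of its two projections. Suppose $w^h\le\rho<w^{h+1}$. By (5), Lemma 5 applies to these projections, the first shifted by $r-k_0$. So the subset splits into $O(\log^3m)$ pieces with $\rho<w^h$. After at most $H$ rounds, $\Pi$ is split into $\tilde O(1)$ pieces, on each of which $i$ or $j$ is constant.

Put $\sigma=\sqrt m\ln m$. Call $(\theta,X)$ *typical* if, in each part, both coordinates of the sum of the vectors $v$ over the items of $X$ are within $\sigma$ of their means given $\theta$. By Hoeffding's inequality this fails with probability $m^{-\omega(1)}$.

Let $\Gamma$ be the sum of $vv^{T}$ over the small items of the first part. Its trace is $O(m)$. Its determinant is $\Omega(m^2)$, since these items have at least $m/8$ distinct integer weights. So both eigenvalues are $\Theta(m)$. Let $\gamma$ be the sum of $v$ over the small items of the third part. Then $z=\Gamma^{-1}\gamma$ has norm $\Theta(1)$. A typical outcome with pair $(i,j)$ satisfies

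$$\|\Gamma\theta-(i,t(i)/m)\|_\infty\le\sigma,\qquad |j-z\cdot(i,t(i)/m)|=O(\sigma). \tag{6}$$

On a piece with constant $i$, the second condition allows $O(\sigma)$ pairs. On a piece with constant $j$, put $k=i+j+r$. Tightness gives $t(i)/m=\psi(k)-k+\text{const}$, so $(z_1-z_2)k+z_2\varphi(k)$ is within $O(\sigma)$ of a constant. If $|z_2|\ge\|z\|/4$, Lemma 6 allows $O(\sigma w^4)$ pairs. Otherwise $|z_1-z_2|\ge\|z\|/2$, and the Lipschitz bound allows $O(\sigma)$. Summing over $r$, only $\tilde O(\beta\sigma w^4)$ triples $(i,r,j)$ occur in typical outcomes.

Fix such a triple. The first condition in (6) confines $\theta$ to a set of probability $O(\sigma^2/m^2)$. Given $\theta$, the three parts of $X$ are independent. Two of them have a prescribed weight. The remaining one has a prescribed weight modulo $m$, which leaves $O(\sigma)$ typical weights. By the bound of Halász, the conditional probability is $O(\sigma m^{-4}\beta^{-2})$. Altogether,

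$$\pi(\mathcal S)=\tilde O\big(\beta\sigma w^4\cdot\sigma^2m^{-2}\cdot\sigma m^{-4}\beta^{-2}\big)=\tilde O\big(w^4/(\beta m^4)\big).\qquad\square$$

The passage to circuits follows the counting method of Jerrum and Snir; see [11].

**Theorem 8.** *For every $\varepsilon>0$ and infinitely many $n$, there are weights and a nonincreasing capacity function with $B=\Theta(n^2)$ for which every pure algorithm has size $\Omega(n^{2-\varepsilon}B)$.*

**Proof.** Each gate *produces* a set of vectors. An input produces a unit vector or zero. A max-gate produces the union of the sets of its arguments, and a sum-gate produces their Minkowski sum. The gate computes the maximum of $y\cdot c$ over the vectors $y$ that it produces.

By homogeneity and continuity, the output is at most the optimum for all real $c\ge0$. Taking unit vectors for $c$ shows that every vector $y$ produced at the output is a 0–1 vector. Taking $c=y$ shows that it is a feasible set, since subsets of feasible sets are feasible.

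A tight set is the unique optimum when its items have value $n+1$ and all others have value 1. It is therefore produced with probability at least $1/2$. So some circuit of the algorithm produces tight sets of total measure $\Omega(1/m)$. We may assume that this circuit has at most $m^4$ gates.

The *support* of a gate is the union of the sets it produces. We regard the output as feeding one more max-gate, whose support is the set of all items. For a produced tight set $S$, fix a derivation and follow it down from this gate. At a sum-gate, move to the argument with more small items in its support.

At each gate visited, the current portion of $S$ can be replaced by any set that the gate produces. Since only 0–1 vectors reach the output, this portion is the intersection of $S$ with the support.

A step from $g$ to $g'$ partitions the items into the support of $g'$, the rest of the support of $g$, and the remaining items. The tight sets that use this step have the exchange property required in Lemma 7. At a max-gate their second parts are empty. Hence the sets that use a max-step losing at least $m/8$ small items have total measure $O(m^4(3/4)^{m/8})$, and we disregard them.

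On any other walk, the first support with at most $3m/4$ small items has more than $3m/8$. Follow the walk from there until at most $m/4$ remain. These steps lose at least $m/8$ small items in total, and each step that loses $\beta\ge1$ satisfies the hypotheses of Lemma 7.

The sum of $\beta\,\pi(\mathcal S)$ over all such steps of the circuit is therefore $\Omega(1)$, while each term is $\tilde O(w^4/m^4)$. So the circuit has at least $m^{4-4/H-o(1)}$ gates. Choose $H>4/\varepsilon$. □

## 4. Reduction from many subset sum problems

Abboud, Bringmann, Hermelin and Shabtay [1] proved the following under SETH. For all $\gamma,\varepsilon>0$, no algorithm decides in time $O(N^{1+\gamma-\varepsilon})$ whether at least one of $N$ given subset sum instances is solvable. Here each instance has target $O(N^\gamma)$ and $O_{\gamma,\varepsilon}(\log N)$ numbers. We place all these instances at different cardinalities of one CKP.

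Let instance $j$ have target $t_j\le T$ and at most $\ell$ numbers. We may assume that each number is at most $T$ and that their sum is at least $t_j$. After padding with zeros to $2\ell$ numbers, the instance is solvable if and only if exactly $\ell$ of them sum to $t_j$.

Every item receives an integer *offset* $y_i$ with $T\le|y_i|\le2T$, and is called positive or negative according to its sign. The items form groups, ordered as $F_1,G_1,F_1',\dots,F_N,G_N,F_N'$.

The group $G_j$ has an item of offset $-T-x$ for each of the $2\ell$ numbers $x$ of instance $j$. Put $\beta_j=\ell T+t_j$ and $\beta_j'=|y(G_j)|-\beta_j$. Both lie in $[\ell T,2\ell T]$.

We will choose integers $d_j\ge\ell$ and $D_j\in[7Td_j,8Td_j]$. Each of $F_j$ and $F_j'$ has $3d_j-\ell$ negative and $2d_j$ positive items. Their absolute offsets sum to $D_j-\beta_j$ and $D_j-\beta_j'$, respectively. This is possible because both numbers lie between $(5d_j-\ell)T$ and twice that amount.

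Each group gets a positive *slope*, and the slopes increase strictly along the order of the groups. An item in a group of slope $\mu$ satisfies $c_i-c_0=\mu(a_i-a_0)$. There are two versions.

(a) *Small weights.* Put $a_0=7T$, $c_0=1$ and $a_i=7T+y_i$. Let $Q=\lceil2\sqrt{N/T}\rceil$. The interval $(7T,8T]$ contains at least $TQ^2/4\ge N$ distinct fractions with denominator at most $Q$. Write $N$ of them, in decreasing order, as $D_j/d_j$ with $\ell\le d_j<\ell+Q$. (This is Jarník's device for constructing convex lattice polygons.) With $\eta=1/(200T^2Q^2)$, give $F_j,G_j,F_j'$ the slopes

$$\frac{d_j}{D_j}-\frac{\eta}{D_j-\beta_j},\qquad\frac{d_j}{D_j},\qquad\frac{d_j}{D_j}+\frac{\eta}{D_j-\beta_j'}.$$

The slopes increase because consecutive ratios $d_j/D_j$ differ by at least $1/(64T^2Q^2)$. For now the values are positive rationals.

(b) *Small values.* Put $c_0=7T$, $a_0=13NT$, $c_i=7T+y_i$, $d_j=\ell$ and $D_j=7T\ell$. Give the $g$th group the slope $1/(6N+1-g)$. All weights are then positive integers.

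Start from the set of all positive items, and perform two steps for each $j=1,\dots,N$. The first step inserts the negative items of $F_j$, removes its positive items, and inserts a fictitious bundle of $\ell$ items of $G_j$ with total offset $-\beta_j$. The second step replaces the bundle by all of $G_j$ and treats $F_j'$ like $F_j$.

Each step raises the cardinality by $d_j$ and lowers the total offset by $D_j$. In both versions the weight decreases. In (a) the two steps change the value by $\eta$ and $-\eta$, and in (b) they leave it unchanged. Hence the value after a first step is always the same number $Z$.

Let $k_j$ and $b_j$ be the cardinality and weight after the first step for $j$. Set $b(k)=b_j$ for $k_{j-1}<k\le k_j$, where $k_0=0$, and $b(k)=0$ for $k>k_N$. This function is nonincreasing.

**Lemma 9.** *There is a feasible solution of value at least $Z$ if and only if one of the subset sum instances is solvable.*

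**Proof.** Let $\mu_j$ be the slope of $G_j$. In both versions $\lambda_j=c_0-\mu_ja_0$ is positive. Let $S_j$ consist of the negative items before $G_j$ and the positive items after it.

For an item of slope $\mu$, put

$$r_i=c_i-\lambda_j-\mu_ja_i=(\mu-\mu_j)(a_i-a_0).$$

This number is positive on $S_j$, zero on $G_j$, and negative elsewhere. Thus every set $X$ satisfies

$$Z-c(X)=\lambda_j(k_j-|X|)+\mu_j\big(b_j-a(X)\big)+\sum_{i\in X\triangle S_j}|r_i|. \tag{7}$$

If $X$ is feasible and $k_{j-1}<|X|\le k_j$, all terms on the right are nonnegative. They vanish precisely when $X$ consists of $S_j$ and $\ell$ items of $G_j$ with total offset $-\beta_j$. Such a choice is exactly a solution of instance $j$. □

In version (a), every nonzero term in (7) is at least $(nT)^{-O(1)}$, and $Z$ is the value of all positive items plus $\eta$. We may therefore scale by a polynomial factor and round the values to integers, keeping a gap between the two cases. The construction takes $\tilde O(n)$ time.

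**Theorem 10.** *Assume SETH and fix $\varepsilon>0$. Consider CKP with nonincreasing $b$, at most $n$ items, and numbers polynomially bounded in $n$. It cannot be solved*

1. *in time $O(n^{1+\alpha-\varepsilon})$ for weights at most $n^\alpha$, for any fixed $\alpha\ge1$;*
2. *in time $O(n^{(2+4\alpha)/3-\varepsilon})$ for weights at most $n^\alpha$, for any fixed $\alpha\in(1/4,1)$;*
3. *in time $O(n^{1+\alpha-\varepsilon})$ for values at most $n^\alpha$, for any fixed $\alpha>0$.*

**Proof.** Let $T=\Theta(N^\gamma)$ and $\ell=O(\log N)$. Version (a) has $O(N\log N+N^{(3-\gamma)/2})$ items, with weights at most $9T$. Version (b) has $O(N\log N)$ items, with values at most $9T$.

For the first and third statements take $\gamma=\alpha$ and $n=\lceil N\log^2N\rceil$. For the second take $\gamma=3\alpha/(2+\alpha)$ and $n=\lceil N^{3/(2+\alpha)}\log^2N\rceil$. In each case the construction and the supposed algorithm together take time $O(N^{1+\gamma-\varepsilon'})$ for some $\varepsilon'>0$. By Lemma 9, this contradicts [1]. □

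Taking $\alpha$ slightly above $1/4$ excludes time $n^{1+o(1)}+O(W^{4-\varepsilon})$ in terms of the largest weight $W$. Taking small $\alpha$ in the third statement excludes time $n^{1+o(1)}+W^{O(1)}$ in terms of the largest value. Under SETH, therefore, neither the near-quadratic [3] nor the subquadratic [14] knapsack bound extends to CKP. In particular, no near-linear reduction to a standard knapsack problem with polynomially bounded numbers can keep the weights within $O(W^2)$.

Two gaps remain. Theorem 4 is still a factor $\tilde O(\sqrt K)$ above Bellman's bound, and our lower bounds do not exclude time $\tilde O(nB)$. We also have no algorithm that matches Theorem 10. The constants in Section 2 were chosen to keep the proof short, and we have not tested the method computationally.
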